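\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,microtype}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Ee}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\bt}{\mathbf t}
\newcommand{\Fr}{\mathrm F}
\DeclareMathOperator{\tr}{tr}
\title{Noise-adjusted rewiring with unknown false-positive rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Noise adjustments for estimated networks usually require a false-positive probability common to all pairs of nodes. We let every pair have its own unknown probability in every period, subject to a cap \(q\) and a cap \(\lambda\) on the expected number of false links per node. There are \(p\) nodes, latent degrees are at most \(\log p\), sensitivities are known, and \((\log p)^4\le\lambda\le pq\). Errors are independent across pairs but may be dependent across periods. Hamming turnover cannot be estimated in this model. Counts of \(k\)-cycles can, as can turnover weighted by the number of cycles that a changing link completes. Noise can create spurious cycles of order \(pq\lambda^{k-1}\). We give a spectral adjustment that uses no information on false-positive rates and has error of order \(pq\lambda^{k/2}\), plus a sampling term of order at most \(\sqrt p\) times logarithmic factors. When \(pq\lambda^{k/2}\le p\), no estimator can improve on the first term by more than logarithmic factors. If only \(q\) is restricted, the threshold for consistency relative to network size is therefore \(q=p^{-k/(k+2)}\), up to logarithmic factors. For triangles this is \(p^{-3/5}\). The same bounds determine how many added triangles are needed to separate triadic closure from unobserved homophily.
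\end{abstract}

\section{Introduction}

Studies of economic networks ask where links change as well as how many change. New links may close triangles, lost links may have been supported by common partners, and short loops of exposure may become more frequent. Each of these is measured by counting cycles whose links belong to specified periods. In an estimated network, many such cycles are made of false links.

\citet{amed2026} give an unbiased adjustment for the number of changing links. In a sparse network on \(p\) nodes, their consistency result needs one false-positive probability for all pairs, known to within \(o(p^{-1})\), and errors that are independent across periods. They point out that heterogeneous rates cannot in general be replaced by their average. Yet heterogeneity is to be expected. Two firms in the same sector are more likely to be linked by mistake than two unrelated firms, and such mistakes are themselves clustered. If every pair has its own rate, there are as many nuisance parameters as observations, and it is not clear that any adjustment is possible.

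Earlier work restricts the error rates or uses repeated measurements. \citet{bkv2017} describe how errors propagate to subgraph counts. \citet{chang2022} estimate subgraph densities under common rates, which are known or learned from replicates, and \citet{macdonald2026} develop a dynamic version. \citet{le2018} allow block-structured rates when several copies of one network are available. A related literature seeks to distinguish triadic closure from homophily, using panel data \citep{graham2016} or a generative model \citep{peixoto2022}. \citet{chanpuriya2021} bound the number of triangles that independent links can produce. To our knowledge, the best attainable accuracy under unknown pair-specific rates has not been determined.

We determine it for cycles of every fixed length \(k\ge3\), up to logarithmic factors. False-positive probabilities are at most \(q\), each node has at most \(\lambda\) false links in expectation, and the rates are otherwise arbitrary. We assume independence across pairs, known sensitivities, latent degrees at most \(\log p\), and \((\log p)^4\le\lambda\le pq\). Without adjustment, the number of spurious \(k\)-cycles can be of order \(pq\lambda^{k-1}\). Theorem~\ref{thm:upper} reduces the error to
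\[
pq\lambda^{k/2},
\]
apart from the sampling variation of the latent cycles. It uses no validation data or replicates. Theorem~\ref{thm:lower} shows that this order cannot be improved, beyond logarithmic factors, until it reaches \(p\). When \(\lambda=pq\), triangles can thus be estimated to within \(o(p)\) if \(q=o(p^{-3/5})\). A homogeneous adjustment needs \(q=o(p^{-2/3})\), and no method succeeds once \(q\ge p^{-3/5}(\log p)^2\).

The rate has a spectral explanation. Components of the false-positive matrix with eigenvalues well above \(\sqrt\lambda\) can be learned from the observed network and removed. The caps leave room for about \(pq\) components of size \(\sqrt\lambda\), and each contributes about \(\lambda^{k/2}\) cycles. The lower bound shows that such components can be combined to imitate latent cycles in the entire distribution of the data.

Several ingredients are known. The estimator uses spectral thresholding \citep{chatterjee2015} and random colouring \citep{alon1995}. \citet{bak2013} also denoise networks spectrally, with the leading components as signal; here they are the nuisance. Centred cycle counts are used to detect latent geometry by \citet{bubeck2016} and to test fitted block models by \citet{jin2025}. The lower bound uses moment matching \citep{lepski1999,cai2011} and the second-moment calculation for a weak rank-one perturbation \citep{perry2018}.

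\section{Observed and latent rewiring}

Fix \(K\ge1\) and \(k\ge3\). Let \(G_1,\dots,G_K\) be latent graphs on the same \(p\) nodes, with adjacency matrices \(A_t\) and estimated adjacency matrices \(\widehat A_t\). The vectors \((\widehat A_{1e},\dots,\widehat A_{Ke})\) are independent across pairs \(e\). Dependence within each vector is unrestricted. We assume
\[
\Pp(\widehat A_{te}=1)=\Pi_{te}=s_{te}A_{te}+Q_{te}(1-A_{te}).
\]
Here \(Q_t\) is a symmetric \(p\times p\) matrix with entries in \([0,q]\) and row sums at most \(\lambda\). Its entries on the diagonal and at latent links do not affect the data. Every latent graph has maximum degree at most \(\Delta=\log p\), and
\begin{equation}\label{eq:range}
(\log p)^4\le\lambda\le pq,\qquad q\le1.
\end{equation}
The choice \(\lambda=pq\) makes the restriction on row sums vacuous. Limits are taken as \(p\to\infty\), with \(q\) and \(\lambda\) depending on \(p\). All \(O_{\Pp}\) statements are uniform over this class, and constants \(C\) depend only on \(k\) and \(K\). We write \(\|\cdot\|\), \(\|\cdot\|_{\Fr}\) and \(\|\cdot\|_*\) for the operator, Frobenius and nuclear norms, and \(\circ\) for the entrywise product.

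We first identify statistics that cannot be adjusted. Hamming turnover is \(T=\sum_e|A_{1e}-A_{2e}|\). A bridge is a link that lies on no cycle.

\begin{proposition}\label{prop:bridge}
Suppose all sensitivities equal a known \(s\). Neither \(T\) nor the number of copies in \(G_1\) of a fixed connected graph with a bridge can be estimated uniformly with error \(o_{\Pp}(p)\).
\end{proposition}

\begin{proof}
Let the fixed graph have \(v\) nodes, and take \(m=\lfloor p/v\rfloor\) disjoint copies of each side of the bridge. There are \(m^2\) pairs at which a link would complete a copy. In one model, make each a latent link independently with probability \(1/p\), and set \(Q_1=0\). In another, leave them unlinked and give them false-positive probability \(s/p\). The data have the same law. The count is zero in the second model. In the first, it is at least \(m^2/(2p)\) and the degree bound holds, with probability tending to one. For \(T\), take a single link as the fixed graph and let \(G_2\) be empty.
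\end{proof}

Cycles are the simplest graphs that escape this argument. For a sequence of periods \(\bt=(t_1,\dots,t_k)\), define
\[
N_{\bt}=\sum_{u_1,\dots,u_k}\prod_{i=1}^k A_{t_i,u_iu_{i+1}},
\qquad
W_{\bt}=\sum_{u_1,\dots,u_k}\prod_{i=1}^k s_{t_i,u_iu_{i+1}}A_{t_i,u_iu_{i+1}},
\]
where the sums run over ordered tuples of distinct nodes and indices are cyclic. Thus \(N_{(1,1,1)}\) is six times the number of triangles in \(G_1\), while \(N_{(1,1,2)}\) counts two-step paths in the first period whose endpoints are linked in the second. With a common sensitivity, \(W_{\bt}=s^kN_{\bt}\).

We also define \emph{embedded turnover},
\[
T_k=\sum_e w_e\,|A_{1e}-A_{2e}|,
\]
where \(w_e\) is the number of paths with \(k-1\) links in \(G_1\) that join the endpoints of \(e\). For \(k=3\), each changing link is weighted by the initial number of common neighbours of its endpoints.

Noise can dominate the observed versions of these counts. Divide the nodes into groups of size about \(\lambda/q\), with false-positive probability \(q\) within groups and zero between them. Even if all latent graphs are empty, the expected number of observed \(k\)-cycles is of order \(pq\lambda^{k-1}\).

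\section{Adjustment without calibration}

The estimator has three steps. First, toss a fair coin \(b_e\in\{0,1\}\) for each pair and split the observations into \(Y'_{te}=b_e\widehat A_{te}\) and \(Y''_{te}=(1-b_e)\widehat A_{te}\). The same coin is used in all periods.

Second, let \(d_t\) be the maximum degree of \(Y'_t\) and put \(\tau_t=20\{d_t+(\log p)^4\}^{1/2}\). Obtain \(\widehat Q_t\) from \(2Y'_t\) by setting to zero all eigenvalues of absolute value at most \(\tau_t\). Let \(Z_t=2Y''_t-\widehat Q_t\).

Third, assign the nodes independently and uniformly to classes \(V_1,\dots,V_k\), and set
\begin{equation}\label{eq:estimator}
\widehat W_{\bt}=k^k\tr\bigl(Z_{t_1}[V_1,V_2]\,Z_{t_2}[V_2,V_3]\cdots Z_{t_k}[V_k,V_1]\bigr),
\end{equation}
where brackets denote submatrices. No step uses \(q\), \(\lambda\) or any error rate.

The accuracy of \eqref{eq:estimator} depends on an effective rank. If \(\omega_{t1},\dots,\omega_{tp}\) are the eigenvalues of \(Q_t\), let
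\[
h=\max_t\sum_i\min\{\omega_{ti}^2/\lambda,\,1\}.
\]
Since \(\|Q_t\|_{\Fr}^2\le pq\lambda\), we always have \(h\le pq\).

\begin{theorem}\label{thm:upper}
In the model of Section~2, with arbitrary sensitivities,
\begin{equation}\label{eq:oracle}
\widehat W_{\bt}-W_{\bt}
=O_{\Pp}\Bigl\{\lambda^{k/2}(1+h+pq^2)+pq\Delta^{k-1}+(N_{\bt}\Delta^{k-1})^{1/2}\Bigr\}.
\end{equation}
In particular,
\begin{equation}\label{eq:upper}
\widehat W_{\bt}-W_{\bt}=O_{\Pp}\bigl\{pq\lambda^{k/2}+(N_{\bt}\Delta^{k-1})^{1/2}\bigr\}.
\end{equation}
\end{theorem}

\begin{proof}
Put \(H=1+h+pq^2\). We use the following consequence of \citet[Corollary~3.12 and Remark~3.13]{bandeira2016}. Let a symmetric \(p\times p\) matrix have independent centred entries on and above the diagonal, bounded by \(a\), with row sums of variances at most \(v\). Then its operator norm is at most \(3\sqrt v+Ca\sqrt{\log p}\) with probability at least \(1-1/p\).

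\emph{The spectral estimate.} Fix a period and omit its index. Let \(\sigma^2\le\lambda+\Delta\) be the largest row sum of \(\Pi\). Chernoff bounds give \(d\le2\lambda\) and \(\sigma^2\le4\{d+(\log p)^4\}\) with probability tending to one. Hence \(10\sigma\le\tau\le C\sqrt\lambda\). The entries of \(2Y'-\Pi\) are centred with variances at most \(2\Pi_e\), and \(\|\Pi-Q\|\le\Delta+1\). Since \(\tau\ge20(\log p)^2\), with probability tending to one
\[
\|2Y'-Q\|\le3\sqrt2\,\sigma+C\sqrt{\log p}+\Delta+1\le\tau/2 .
\]
On this event \(\|\widehat Q-Q\|\le3\tau/2\).

Let \(r\) be the number of eigenvalues of \(Q\) exceeding \(\tau/2\) in absolute value, and let \(Q^{(r)}\) retain only these. By Weyl's inequality, \(\widehat Q\) has rank at most \(r\), and its nonzero singular values are at most twice the corresponding ones of \(Q\). The matrix \(\widehat Q-Q^{(r)}\) has rank at most \(2r\) and norm at most \(2\tau\), so \(\|\widehat Q-Q\|_{\Fr}^2\le C\sum_i\min(\omega_i^2,\tau^2)\). Each retained eigenvalue satisfies \(1\le|\omega_i|\le\lambda\), and therefore \(|\omega_i|\le\min(\omega_i^2,\lambda)\). It follows that
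\begin{equation}\label{eq:pilot}
\|\widehat Q-Q\|\le C\sqrt\lambda,\qquad
\|\widehat Q-Q\|_{\Fr}^2\le C\lambda h,\qquad
\|\widehat Q\|_*\le2\lambda h.
\end{equation}

\emph{Conditioning on the first half.} Condition on all \(Y'_t\) and on the classes. The vectors \((Y''_{te})_t\) remain independent across pairs. Let \(z_e\) be the probability that \(e\) is observed in at least one period. The conditional mean of \(Y''_{te}\) is
\[
M_{te}=\frac{\Pi_{te}}{2-z_e}\,\mathbf 1\{Y'_{1e}=\dots=Y'_{Ke}=0\}\le\Pi_{te}.
\]
Unconditionally, \(2M_{te}-\Pi_{te}\) is centred, is bounded by \(\Pi_{te}\), and has variance at most \(\Pi_{te}^2z_e\). Let \(E_t\) be the restriction of \(2M_t-\Pi_t\) to latent nonedges. The row sums of \((z_e)\) are at most \(2K\lambda\). The matrix bound and Markov's inequality give \(\|E_t\|=O_{\Pp}(q\sqrt\lambda)\) and \(\|E_t\|_{\Fr}^2=O_{\Pp}(pq^2\lambda)\).

Again omitting the period, write
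\[
Z=B+\xi+D+\zeta,\qquad B=2M\circ A,\qquad D=2M\circ(1-A)-\widehat Q,
\]
where \(\xi\) and \(\zeta\) are the restrictions of \(2(Y''-M)\) to latent links and nonedges. They are conditionally centred, with entrywise variances at most \(4A\) and \(4Q\). Since \(D=E+(Q-\widehat Q)-Q\circ(A+I)\),
\begin{equation}\label{eq:D}
\|B\|\le2\Delta\le2\sqrt\lambda,\qquad
\|D\|=O_{\Pp}(\sqrt\lambda),\qquad
\|D\|_{\Fr}^2=O_{\Pp}(\lambda H).
\end{equation}
These bounds pass to submatrices. Expand \eqref{eq:estimator} into \(4^k\) traces. Because \(k\ge3\), the \(k\) factors of a trace involve disjoint sets of pairs.

\emph{Traces containing only \(B\) and \(\xi\).} Their sum is \eqref{eq:estimator} with \(2Y''\circ A\) in place of \(Z\). This is a sum of \(N_{\bt}\) bounded variables, with unconditional mean \(W_{\bt}\). Two of them are independent unless their cycles share a node, and each node lies in at most \(k\Delta^{k-1}\) of the cycles. The variance is thus at most \(CN_{\bt}\Delta^{k-1}\).

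\emph{Traces containing \(D\) but neither \(\xi\) nor \(\zeta\).} If \(D\) occurs at least twice, bound two occurrences in Frobenius norm and the other factors in operator norm. By \eqref{eq:D}, the trace is \(O_{\Pp}(\lambda^{k/2}H)\). If \(D\) occurs once, treat its two parts separately. The entries of \(2M\circ(1-A)\) are at most \(2q\), so this part contributes at most \(Cpq\Delta^{k-1}\). The other part contributes at most \(\|\widehat Q\|_*(2\Delta)^{k-1}\). This is at most \(C\lambda^{k/2}h\) by \eqref{eq:pilot}, since \(\Delta^{k-1}\le\lambda^{(k-1)/4}\le\lambda^{k/2-1}\).

\emph{The remaining traces.} Each has \(j\ge1\) factors of type \(\xi\) or \(\zeta\), and at least one of type \(D\) or \(\zeta\). Let \(\Sigma_1,\dots,\Sigma_j\) be the matrices of entrywise conditional variances of the \(j\) centred factors. Let \(P_1,\dots,P_j\) be the products of the factors between them, an empty product being an identity matrix. By independence across pairs, the conditional second moment of the trace is
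\begin{equation}\label{eq:second}
\tr\{\Sigma_1(P_1\circ P_1)\cdots\Sigma_j(P_j\circ P_j)\}.
\end{equation}
The row and column sums of \(P\circ P\) are at most \(\|P\|^2\), so \(\|P\circ P\|\le\|P\|^2\). Also \(\|\Sigma_i\|\le4\lambda\). There are three cases.
\begin{itemize}
\item Some \(P_i\) contains \(D\). The entries of \(P_i\circ P_i\) sum to \(\|P_i\|_{\Fr}^2\), and each entry of the remaining product is at most its operator norm. Hence \eqref{eq:second} is \(O_{\Pp}(\lambda H\cdot\lambda^{k-1})\).
\item Two factors are of type \(\zeta\). Bound their variance matrices in Frobenius norm, using \(\|Q\|_{\Fr}^2\le\lambda^2h\). Again \eqref{eq:second} is \(O_{\Pp}(\lambda^kH)\).
\item There is one \(\zeta\) and no \(D\). Its variances are at most \(4q\), and the entries of the remaining product sum to at most \(Cp\Delta^{2k-2}\). Hence \eqref{eq:second} is at most \(Cpq\Delta^{2k-2}\).
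\end{itemize}
Since \(H\ge1\) and \(pq\ge1\), the conditional Chebyshev inequality completes the proof of \eqref{eq:oracle}. Equation~\eqref{eq:upper} follows from \(H\le3pq\) and \(\Delta^{k-1}\le\lambda^{k/2}\).
\end{proof}

Dependence across periods does not affect the bound, because a cycle of length at least three never uses a pair twice. Dependence across pairs is also covered if it disappears after conditioning on unobserved characteristics and the conditional rates obey the caps. Sensitivities are needed only to convert \(W_{\bt}\) into \(N_{\bt}\). If they are unknown but bounded away from zero, these two quantities agree up to a constant factor.

\section{Heterogeneity and the limits of adjustment}

We now construct false-positive rates that imitate latent cycles. Divide the nodes as evenly as possible into \(g=\lceil p/\lfloor\lambda/q\rfloor\rceil\) groups. For large \(p\), their sizes lie between \(\lambda/(3q)\) and \(\lambda/q\). Let \(Q^0\) equal \(q/2\) within groups and zero between groups. Put
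\[
m=\Bigl\lfloor\frac{\lambda}{3kq}\Bigr\rfloor,\qquad
\theta=\frac{\sqrt{mq}}8,\qquad J=\lceil3\log p\rceil .
\]
Then \(gm\asymp p\), \(g\asymp pq/\lambda\), \(\theta\asymp\sqrt\lambda\), \(\theta/m\asymp q/\sqrt\lambda\) and \(J=o(\theta)\).

In each group fix disjoint classes \(V_1,\dots,V_k\) of size \(m\). \emph{Block} \(i\) consists of the pairs between \(V_i\) and \(V_{i+1}\) in period \(t_i\), and its elements are called \emph{slots}. An \emph{array} \(U\) assigns a real number to each slot of one group. For a set \(L\) of slots, write \(U^L=\prod_{\ell\in L}U_\ell\).

Choosing one node uniformly from each class gives a random cycle with one slot in each block. For \(S\subseteq[k]\), let \(\gamma_S\) be the law of the zero--one array that marks its slots in the blocks of \(S\). Define the signed measure
\[
\mu_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\gamma_{S'} .
\]
We need \(S=[k]\) and, when \(k=3\), also the nonempty proper subsets. Set \(\kappa=0\) in the first case and \(\kappa=1\) in the second, so that the blocks of \(S\) touch \(|S|+\kappa\) classes. Call \(L\) an \emph{\(S\)-chain} if it consists of one slot from each block of \(S\) and slots in adjacent blocks share a node. Inclusion--exclusion gives
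\begin{equation}\label{eq:moments}
\int U^L\,d\mu_S=m^{-|S|-\kappa}\,\mathbf 1\{L\text{ is an }S\text{-chain}\}.
\end{equation}

We next match these moments using arrays with small entries. For \(1\le j\le k\) there is a signed measure \(\rho_j\) on \([-1,1]\), of total variation at most \(3J^j\), such that
\[
\int x^i\,d\rho_j(x)=\mathbf 1\{i=j\},\qquad 0\le i\le J.
\]
Indeed, let \(P\) be a polynomial of degree at most \(J\) with \(|P|\le1\) on \([-1,1]\). Bernstein's bound on ellipses gives \(|P(z)|\le(|z|+\sqrt{1+|z|^2})^J\le\exp(J|z|)\) for complex \(z\). Cauchy's estimate on \(|z|=1/J\) bounds the coefficient of \(x^j\) by \(3J^j\). The Hahn--Banach and Riesz theorems then supply \(\rho_j\).

In a class touched by two blocks of \(S\), let the \(f_u\) be independent uniform signs. In a class touched by one, let \(f_u=m^{-1/4}\). Let \(\epsilon_i\), \(i\in S\), be further independent uniform signs. For \(x\in[-1,1]\), define the \emph{small array}
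\begin{equation}\label{eq:small}
U_{uv}=\frac\theta m\,x\,\epsilon_if_uf_v\quad\text{in block }i\in S,
\end{equation}
with zeros in the other blocks. Define a signed measure \(\nu_S\) by
\[
\int\phi\,d\nu_S=\theta^{-|S|}m^{-\kappa/2}\int\Ee_{\epsilon,f}\Bigl\{\phi(U)\prod_{i\in S}\epsilon_i\Bigr\}\,d\rho_{|S|}(x).
\]
Splitting according to the sign of the weight on \((x,\epsilon)\) gives \(\nu_S=\nu_S^+-\nu_S^-\). The two positive measures have equal masses, which sum to at most
\[
a_S=3(J/\theta)^{|S|}m^{-\kappa/2}=o(1).
\]
Under each of them, \(f\) keeps its law and is independent of \((x,\epsilon)\).

\begin{proposition}\label{prop:match}
For each of these sets \(S\) and all large \(p\),
\[
\sum_L\Bigl(\frac4q\Bigr)^{|L|}\Bigl\{\int U^L\,d(\mu_S-\nu_S)\Bigr\}^2\le Cp^{-4}.
\]
\end{proposition}

\begin{proof}
Suppose \(|L|\le J\). For \(\int U^Ld\nu_S\) to be nonzero, \(L\) must lie in the blocks of \(S\). Integration over \(x\) forces \(|L|=|S|\). Averaging over \(\epsilon\) forces an odd number of slots in each of these blocks, hence exactly one. Averaging over \(f\) then forces \(L\) to be an \(S\)-chain. In that case the integral equals
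\[
\theta^{-|S|}m^{-\kappa/2}\,(\theta/m)^{|S|}\,m^{-\kappa/2}=m^{-|S|-\kappa}.
\]
By \eqref{eq:moments}, all terms with \(|L|\le J\) vanish.

For \(|L|>J\ge k\), the integral against \(\mu_S\) is zero. The integral against \(\nu_S\) is at most \(a_S|\Ee_f\bar U^L|\) in absolute value, where \(\bar U\) is \eqref{eq:small} with \(x=\epsilon_i=1\). Let \(f'\) be an independent copy of \(f\), with array \(\bar U'\), and put \(X_i=\sum_{u\in V_i}f_uf'_u\) for the classes touched by \(S\). Since \(a_S\le1\) and \(16\theta^2/(m^2q)=1/(4m)\), the sum is at most
\[
4^{-J}\sum_L\Bigl(\frac{16}q\Bigr)^{|L|}(\Ee_f\bar U^L)^2
=4^{-J}\,\Ee\prod_\ell\Bigl(1+\frac{16\bar U_\ell\bar U'_\ell}q\Bigr)
\le4^{-J}\,\Ee\exp\Bigl(\sum_{i\in S}\frac{X_iX_{i+1}}{4m}\Bigr).
\]
The last step uses the positivity of every factor. The exponent is at most \(\sum_iX_i^2/(4m)\). The \(X_i\) are independent, and each is either \(\sqrt m\) or a sum of \(m\) independent signs. In both cases \(\Ee\exp\{X_i^2/(4m)\}\le\sqrt2\). Finally, \(4^{-J}\le p^{-4}\).
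\end{proof}

Proposition~\ref{prop:match} allows latent cycles to be exchanged for changes in the error rates, one at a time. The next result also covers partial calibration, in which the rates are known up to a relative error \(\eta\).

\begin{theorem}\label{thm:lower}
In the model of Section~2, let all sensitivities equal a known \(s\ge q\). Let \(\eta\in(0,1]\) satisfy \(\eta^2\lambda\ge(\log p)^3\). There is \(c>0\), depending only on \(k\), such that with
\[
n_*=c\min\Bigl\{p,\ \frac{\eta^2pq\lambda^{k/2}}{(\log p)^{k+1}}\Bigr\}
\]
we have, for every \(\bt\),
\[
\liminf_{p\to\infty}\ \inf_{\widehat N}\ \sup\ \Pp\bigl(|\widehat N-N_{\bt}|\ge n_*\bigr)\ge\frac12 .
\]
The same holds for \(T_k\). The supremum may be restricted to models with independent errors, at most \(p\) latent links, no pair linked in two periods, and \(|Q_t-Q^0|\le\eta Q^0\) entrywise.

For \(k=3\), moreover, every test of empty latent graphs against \(N_{\bt}\ge n_*\) in this restricted class has worst-case error probabilities that sum to at least \(1-o(1)\).
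\end{theorem}

\begin{proof}
\emph{Two priors.} Let \(\Phi^+\) and \(\Phi^-\) be the probability laws proportional to
\begin{equation}\label{eq:priors}
\sum_{k-|S|\text{ even}}\gamma_S+\nu_{[k]}^-
\qquad\text{and}\qquad
\sum_{k-|S|\text{ odd}}\gamma_S+\nu_{[k]}^+ .
\end{equation}
For \(k=3\), use instead
\begin{equation}\label{eq:priors3}
\gamma_{[3]}+\sum_{S\ne\emptyset}\nu_S^-
\qquad\text{and}\qquad
\gamma_\emptyset+\sum_{S\ne\emptyset}\nu_S^+ .
\end{equation}
In each display the two masses are equal and lie between \(1\) and \(2^k\). The difference in \eqref{eq:priors} is \(\mu_{[k]}-\nu_{[k]}\). The difference in \eqref{eq:priors3} is \(\sum_{S\ne\emptyset}(\mu_S-\nu_S)\). Thus the bound of Proposition~\ref{prop:match} holds for \(\Phi^+-\Phi^-\).

Take
\[
n=\bigl\lfloor c_0\min\{p,\ \eta^2pq\lambda^{k/2}/(\log p)^{k+1}\}\bigr\rfloor
\]
independent steps, with \(c_0\) small enough that \(n\le gm\). By \eqref{eq:range}, \(n/g\to\infty\). Each step chooses a group uniformly and draws an array on it, extended by zero to the other groups. All arrays come from \(\Phi^+\) under the first prior and from \(\Phi^-\) under the second. The latent links are the slots marked by zero--one arrays. The false-positive probability of slot \(\ell\) is
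\[
Q_\ell=s-(s-q/2)\prod_{\text{small arrays}}(1-U_\ell),
\]
and all other entries agree with \(Q^0\). Slot \(\ell\) is therefore observed with probability
\begin{equation}\label{eq:product}
s-(s-q/2)\prod_{\text{all arrays}}(1-U_\ell).
\end{equation}
Observations are independent given the arrays. If some value in \eqref{eq:product} falls outside \([0,1]\), define the observed graphs to be empty.

\emph{The rates stay in range.} Call a collection of steps \emph{regular} if \(|Q_\ell-q/2|\le\eta q/4\) for all slots. We claim that any collection of at most \(n\) independent steps, each drawn from either law, is regular with probability at least \(1-p^{-3}\).

Fix \(\ell\). Let \(R_j\) be the entry at \(\ell\) in step \(j\) if that step draws a small array, and zero otherwise. Then \(|R_j|\le\theta/m=o(\eta q/\log p)\). Arrays from \(\nu^\pm_{[k]}\) have centred entries, and their contribution to \(\sum_j\Ee R_j^2\) is at most
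\[
\frac ng\,a_{[k]}\frac{\theta^2}{m^2}\le\frac{Cc_0\eta^2q^2}{\log p}.
\]
When \(k=3\), arrays with \(S\ne[3]\) have entries at most \(\theta m^{-5/4}\) in absolute value. Since \(n/g\le m\), they contribute at most \(CJ\theta/m^2=o(\eta^2q^2/\log p)\). Their entries are centred if \(|S|=2\). If \(|S|=1\), the entries are at most \(\theta m^{-3/2}\), and their contribution to \(\sum_j|\Ee R_j|\) is at most \(CJ/m=o(\eta q)\).

It follows that \(\sum_j\log(1-R_j)\) has mean \(o(\eta q)\), variance at most \(Cc_0\eta^2q^2/\log p\), and summands bounded by \(o(\eta q/\log p)\). For small \(c_0\), Bernstein's inequality shows that its absolute value exceeds \(\eta q/8\) with probability at most \(p^{-5}\). Otherwise \(|Q_\ell-q/2|\le\eta q/4\). A union bound over slots proves the claim.

\emph{The data are indistinguishable.} Change the steps from \(\Phi^+\) to \(\Phi^-\) one at a time. For one such change, condition on the group chosen and on all other steps, and suppose these other steps are regular. Let \(\pi_\ell\) be the observation probabilities that they produce. By \eqref{eq:product}, adding the array \(U\) changes \(\pi_\ell\) to \(\pi_\ell+(s-\pi_\ell)U_\ell\), which remains in \([0,1]\). Relative to the law without this step, the likelihood ratio is \(\prod_\ell(1+U_\ell\chi_\ell)\). Here \(\chi_\ell=0\) at existing latent links, and elsewhere
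\[
\chi_\ell=\frac{(s-\pi_\ell)(\widehat A_\ell-\pi_\ell)}{\pi_\ell(1-\pi_\ell)}.
\]
Under that law the \(\chi_\ell\) are independent and centred. Their variances are at most \(4/q\), because \(q/4\le\pi_\ell\le s\le1\). By orthogonality,
\[
\Ee\Bigl\{\int\prod_\ell(1+U_\ell\chi_\ell)\,d(\Phi^+-\Phi^-)\Bigr\}^2
\le\sum_L\Bigl(\frac4q\Bigr)^{|L|}\Bigl\{\int U^L\,d(\Phi^+-\Phi^-)\Bigr\}^2\le Cp^{-4}.
\]
Each change therefore moves the law of the data by at most \(Cp^{-2}+p^{-3}\) in total variation. Since \(n\le p\), the two priors give laws at distance \(o(1)\).

\emph{The latent graphs.} There are at most \(kn\le p\) links, and no pair is a slot in two periods. The number of steps whose random cycle contains a given node is binomial with mean at most one. It is at least \(j\) with probability at most \(1/j!\), and each such step adds at most two links at the node. All degrees are therefore at most \(\log p\) with probability tending to one. Together with regularity, this shows that both priors give probability \(1-o(1)\) to the restricted class.

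Under the first prior, each step marks a complete cycle with probability at least \(2^{-k}\). The expected number of pairs of steps marking the same cycle is at most \(n^2/(gm^k)=o(n)\). Hence there are at least \(2^{-k-1}n\) distinct marked cycles with probability tending to one, and each is counted by \(N_{\bt}\).

Under the second prior, each step marks a forest. Fix a \(k\)-cycle on the classes of one group. A step that supplies \(j\ge1\) specified links of this cycle must contain at least \(j+1\) specified nodes. Summed over steps, the probability of this is at most \((n/g)m^{-j-1}\le m^{-j}\). Summing over partitions of the \(k\) links among distinct steps, the cycle is present with probability at most \(Cm^{-k}\). There are at most \(g(km)^k\) candidate cycles. Thus the cycle count for every sequence of periods is \(O_{\Pp}(g)=o_{\Pp}(n)\).

An estimator with error below \(2^{-k-3}n\) would identify the prior, except on an event of vanishing probability. Since the laws of the data are at distance \(o(1)\), the error must be at least this large with probability \(1/2-o(1)\) under one of the priors.

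For \(T_k\), use \(\bt=(1,\dots,1,2)\). Each complete marked cycle contributes to \(T_k\), while \(T_k\le N_{(1,\dots,1)}+N_{(1,\dots,1,2)}\). The same separation therefore holds. Finally, the second prior in \eqref{eq:priors3} has no latent links, which proves the statement on testing.
\end{proof}

The two theorems give the threshold for consistency relative to network size.

\begin{corollary}\label{cor:threshold}
In the model of Section~2, let all sensitivities equal a fixed known \(s\ge q\). For \(T_k\), suppose also that a link present in both periods is observed in both with a fixed known probability \(s_{12}>0\). Then \(N_{\bt}\) and \(T_k\) can be estimated with error
\[
O_{\Pp}\{pq\lambda^{k/2}+\sqrt p\,(\log p)^{k-1}\}.
\]
Uniform estimation with error \(o_{\Pp}(p)\) is possible if \(q\lambda^{k/2}\to0\), and impossible if \(q\lambda^{k/2}\ge(\log p)^{k+1}\). When \(\lambda=pq\), it is possible if \(q=o(p^{-k/(k+2)})\), and impossible if \(q\ge p^{-k/(k+2)}(\log p)^2\).
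\end{corollary}

\begin{proof}
Estimate \(N_{\bt}\) by \(s^{-k}\widehat W_{\bt}\), and use \eqref{eq:upper} with \(N_{\bt}\le p\Delta^{k-1}\).

For \(T_k\), treat \(A_3=A_1\circ A_2\) as a third latent graph, observed through \(\widehat A_3=\widehat A_1\circ\widehat A_2\). Its sensitivity is \(s_{12}\). Its false-positive probabilities are at most \(\max(Q_{1e},Q_{2e})\), so their row sums are at most \(\min(2\lambda,pq)\). Theorem~\ref{thm:upper} applies because it allows dependence across periods. Since
\[
2T_k=N_{(1,\dots,1,1)}+N_{(1,\dots,1,2)}-2N_{(1,\dots,1,3)},
\]
the estimator
\[
\widehat T_k=\frac1{2s^{k-1}}\Bigl\{\frac{\widehat W_{(1,\dots,1,1)}+\widehat W_{(1,\dots,1,2)}}s-\frac{2\widehat W_{(1,\dots,1,3)}}{s_{12}}\Bigr\}
\]
has the stated error. The impossibility statements follow from Theorem~\ref{thm:lower} with \(\eta=1\).
\end{proof}

The estimator gains automatically when the rates have more structure. Suppose \(\lambda=pq\) and \(q\le p^{-1/2}\), so that the first two terms in \eqref{eq:oracle} are \(O\{\lambda^{k/2}(1+h)\}\). If each \(Q_t\) has bounded rank, as with finitely many sectors or multiplicative node effects, they are \(O(\lambda^{k/2})\). If all rates lie within \(\eta q\) of a common value, rank-one approximation gives \(h\le1+\eta^2\lambda\). For \(\eta^2\lambda\ge(\log p)^3\), the resulting bound \(\eta^2\lambda^{k/2+1}\) matches Theorem~\ref{thm:lower} up to logarithmic factors, as long as it is at most \(p\). In this range the cost of heterogeneity is quadratic in \(\eta\) for every cycle length.

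The results also apply when the nuisance links are real. Under unobserved homophily, links form independently given the characteristics of the nodes. Triadic closure adds triangles that are not formed in this way.

\begin{corollary}\label{cor:homophily}
Assume \eqref{eq:range}. Under the null hypothesis, one graph is observed whose links are independent, with unknown probabilities at most \(q\) and expected degrees at most \(\lambda\). Under the alternative, the observation is the union of such a graph with a graph of maximum degree at most \(\log p\) that contains at least \(n\) triangles. If \(n/(pq\lambda^{3/2})\to\infty\), there is a test whose worst-case error probabilities tend to zero. If
\[
n\le c\min\{p,\ pq\lambda^{3/2}/(\log p)^4\}
\]
for a small absolute constant \(c>0\), these probabilities sum to at least \(1-o(1)\) for every test.
\end{corollary}

\begin{proof}
This is the model with \(K=1\) and \(s=1\). Reject when \(\widehat W_{(1,1,1)}\ge3n\). By \eqref{eq:upper}, the statistic is \(o_{\Pp}(n)\) under the null. Under the alternative it is \(\{1+o_{\Pp}(1)\}N_{(1,1,1)}\), and \(N_{(1,1,1)}\ge6n\). The converse is the last part of Theorem~\ref{thm:lower}.
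\end{proof}

For \(\lambda=pq\le p^{2/5}\), the boundary is \(\lambda^{5/2}\) triangles, up to logarithmic factors. Independent links alone can produce any expected number of triangles from zero to order \(\lambda^3\). Triadic closure can therefore be detected when it accounts for a vanishing fraction of the observed triangles, with no model for homophily beyond the caps.

\section{Numerical illustration}

A two-sector example shows why a homogeneous adjustment is not enough. Let the latent graph be empty, and divide the nodes into two equal sectors. The false-positive probability is \(q\) within sectors and zero between them. Centre the observations at \(q/2\), which is the average rate up to \(O(q/p)\), and divide by \(s-q/2\), as in \citet{chang2022} and \citet{amed2026}.

Every cycle crosses between sectors an even number of times, so the centred means multiply to \((q/2)^k\) around every cycle. The adjusted count of ordered cycles thus has expectation
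\[
p(p-1)\cdots(p-k+1)\Bigl(\frac{q/2}{s-q/2}\Bigr)^k\asymp(pq)^k,
\]
which is the same order as with no adjustment. For \(p=10{,}000\), \(q=0.01\) and \(s=0.95\), the expected number of observed triangles is about \(41{,}642\). The homogeneous adjustment leaves about \(24{,}679\), although the latent count is zero.

Table~\ref{tab:thresholds} compares the resulting threshold with that of Corollary~\ref{cor:threshold}. Near the optimal threshold, spurious cycles can outnumber the nodes by a power of \(p\).

\begin{table}[!htbp]
\centering
\small
\caption{Thresholds in \(q\) for estimating cycle counts with error \(o(p)\)}
\label{tab:thresholds}
\begin{tabular}{cccc}
\toprule
\(k\) & Homogeneous adjustment & Optimal adjustment & Spurious cycles per node\\
\midrule
3 & \(p^{-2/3}\) & \(p^{-3/5}\) & \(p^{1/5}\)\\
4 & \(p^{-3/4}\) & \(p^{-2/3}\) & \(p^{1/3}\)\\
5 & \(p^{-4/5}\) & \(p^{-5/7}\) & \(p^{3/7}\)\\
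6 & \(p^{-5/6}\) & \(p^{-3/4}\) & \(p^{1/2}\)\\
\bottomrule
\end{tabular}
\begin{flushleft}
\footnotesize
Notes: False-positive probabilities are arbitrary in \([0,q]\). The second column is the value of \(q\) at which the bias in the two-sector example reaches order \(p\). The third omits logarithmic factors. The fourth is \((pq)^k/p\) at the optimal threshold.
\end{flushleft}
\end{table}

These figures are calculations, not simulations. The constants in \(\tau_t\) were chosen for the proof, and we make no claim about the finite-sample performance of \eqref{eq:estimator}.

\section{Conclusion}

We have studied sparse networks in which every pair has an unknown false-positive probability, with known sensitivities and errors that are independent across pairs. Hamming turnover cannot be recovered in this setting. Cycle counts and embedded turnover can be recovered when \(q\lambda^{k/2}\to0\), whatever the dependence of false links across periods, and this condition is necessary up to logarithmic factors. The exact logarithmic factors remain open, as do the thresholds for general graphs without bridges.

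For empirical work, the choice of rewiring measure determines how much must be known about the errors. A count of all changing links needs accurate information on false positives. A count that weights those links by the cycles they complete can be adjusted without that information, provided the noise lies below the threshold.

\end{document}
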